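# A Short Proof of Causal Admissibility in Robust Tracking Commitment

Claude

*Autonomous unpublished manuscript*

*Abstract*—In robust tracking commitment, a controller is designed on a fixed uncertainty set, which a modifier function then reshapes. The main theorem of Bitlislioğlu, Gorecki and Jones states that a causal feasible policy for the modified problem yields a causal feasible policy on the reshaped set, provided that the modifier is a continuous bijection of the whole space and is compatible with the information structure. This paper gives a short proof under the same hypotheses. The proof shows that each input of the transported policy is locally constant, and therefore constant, in the directions that it cannot observe. It needs one classical topological lemma, which the original argument uses implicitly and which we prove by elementary means. We also show that the theorem implies the invariance of dimension, which explains why a topological step appears.

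*Index Terms*—robust control, tracking, causality, information structure, invariance of domain

## I. Introduction

A subsystem that offers a tracking service, such as a building that sells reserves to the power grid, has to announce in advance which references it can follow. The authors of [1] describe the announced set as the image of a fixed set under a *modifier function* $\nu$, and optimize $\nu$ together with a policy $\hat\pi$ designed on the fixed set. The policy that is eventually applied is $\hat\pi\circ\nu^{-1}$. Its feasibility is immediate. The difficulty is its causality, since the inverse of a causal bijection need not be causal. Theorem 1 of [1] settles this question for continuous bijections of $\mathbb R^n$ with a suitable information structure.

In this paper, we give a simpler proof of that theorem. The proof in [1] passes through four lemmas and a corollary. After a change of variables (Lemma 2), it establishes an intersection rule for information structures (Lemma 3) and characterizes the maps that preserve them (Lemma 4). It then shows that both diagonal blocks of $\nu$ are bijective, and derives an equality of function classes by contradiction (Lemma 5). From this it obtains the information structure of $\nu^{-1}$ (Corollary 1) and finally returns to the policy. We are not aware of another proof at this level of generality.

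Related results are available for more special maps. The work [2] treats uncertainty sets that are stagewise affine images of primitive sets. Triangular maps that are strictly monotone in each diagonal variable can be inverted one coordinate at a time, see for example [3, Lemma A.15]. However, neither setting covers general continuous modifiers that mix several coordinates within a stage.

For such modifiers, topology enters. The proof of Lemma 5 in [1] asserts that the image of a certain continuous injection is open. The assertion is correct, but it is Brouwer's invariance of domain theorem [4], which is neither proved nor cited there. An elementary proof of Brouwer's theorem is given in [5], and another classical proof deforms the injection into an odd map [6, Sec. 4], [7]. We borrow this deformation and write it as a single map on a sphere, so that the Borsuk–Ulam theorem [8] applies without degree theory.

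Openness and connectedness are thus already used in [1], and the topological results below are classical. Our contribution is to apply them directly to the policy, at one point at a time. The information structure of $\nu^{-1}$, the bijectivity of the blocks and the calculus of information structures are then not needed. If invariance of domain is granted, as in [1], the whole argument is the proof in Section III-B. Otherwise, Section III-A and the Appendix complete it from first principles.

Section II fixes the setting, and Section III proves the theorem. Section IV shows that the theorem has topological content of its own. The Appendix proves the Borsuk–Ulam theorem.

*Notation:* We write $\mathbb Z_{[1,n]}=\{1,\dots,n\}$ and $t^+=\max(t,0)$, and $\|\cdot\|$ is the maximum norm. For $\mathcal J\subseteq\mathbb Z_{[1,n]}$, the vector $\xi_{\mathcal J}$ collects the entries of $\xi\in\mathbb R^n$ with indices in $\mathcal J$, and $V_{\mathcal J}:=\{v\in\mathbb R^n\mid v_{\mathcal J}=0\}$.

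## II. Problem Formulation

### A. Feasible policies

We use the setting of [1]. The system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+Du_k \tag{1}$$

runs for $N$ steps from a given initial state. The inputs are stacked in $u\in\mathbb R^m$, and the references and disturbances in $\xi=(r,w)\in\mathbb R^n$. Let $\mathcal Q$ be the set of pairs $(u,\xi)$ for which the states remain in $X$, the inputs remain in $U$, and the error sequence $r-y$ lies in $\mathcal E$. Section III uses no property of $\mathcal Q$, so it may be any subset of $\mathbb R^m\times\mathbb R^n$.

A policy is a map $\pi:\mathbb R^n\to\mathbb R^m$, not necessarily continuous. For $\Xi\subseteq\mathbb R^n$ and $\nu:\mathbb R^n\to\mathbb R^n$, define

$$\begin{aligned}
\Delta(\Xi)&:=\{\pi\mid (\pi(\xi),\xi)\in\mathcal Q\ \ \forall\xi\in\Xi\},\\
\Delta_\nu(\Xi)&:=\{\pi\mid (\pi(\xi),\nu(\xi))\in\mathcal Q\ \ \forall\xi\in\Xi\}.
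\end{aligned}$$

### B. Information structures

An information structure is a family $\mathcal I=(\mathcal I_1,\dots,\mathcal I_m)$ of subsets of $\mathbb Z_{[1,n]}$. The set $\mathcal I_k$ lists the entries of $\xi$ available to the $k$th scalar input, so $V_{\mathcal I_k}$ consists of the directions that this input cannot observe.

**Definition 1.** *A map $f:\mathbb R^n\to\mathbb R^m$ belongs to $\mathcal F(\mathcal I)$ if each $f_k(\xi)$ depends only on $\xi_{\mathcal I_k}$, that is, if*

$$f_k(\xi+v)=f_k(\xi)\qquad\forall k,\ \ \forall\xi\in\mathbb R^n,\ \ \forall v\in V_{\mathcal I_k}. \tag{2}$$

**Definition 2.** *A set $\Xi\subseteq\mathbb R^n$ is causally admissible with respect to $\mathcal I$ if $\mathcal F(\mathcal I)\cap\Delta(\Xi)\neq\emptyset$.*

The modifier is required to follow the structure $\hat{\mathcal I}=(\hat{\mathcal I}_1,\dots,\hat{\mathcal I}_n)$ given by

$$\hat{\mathcal I}_j:=\bigcap_{k\,:\,j\in\mathcal I_k}\mathcal I_k, \tag{3}$$

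where an intersection over no indices equals $\mathbb Z_{[1,n]}$. The class $\mathcal F(\hat{\mathcal I})$ is defined as in Definition 1, with $n$ components.

## III. Causal Admissibility of Modified Sets

### A. Local solvability

Let $p\ge1$ and $S:=\{s\in\mathbb R^{p+1}\mid\|s\|=1\}$. The Borsuk–Ulam theorem [8] states that *every continuous map $\varphi:S\to\mathbb R^p$ satisfies $\varphi(s)=\varphi(-s)$ for some $s\in S$.* Its proof is recalled in the Appendix. It gives the form of invariance of domain that we need.

**Lemma 1.** *Let $g:\mathbb R^p\to\mathbb R^p$ be continuous and injective, with $g(0)=0$. Then every sufficiently small $z\in\mathbb R^p$ is a value of $g$.*

*Proof.* By injectivity and compactness,

$$\delta:=\min\{\|g(-v)-g(\lambda v)\|\ \mid\ \|v\|=1,\ 0\le\lambda\le1\}>0 .$$

Let $\|z\|<\delta$, and apply the Borsuk–Ulam theorem to

$$\varphi(v,t):=g\big((1-t^+)v\big)+t^+z,\qquad (v,t)\in S\subset\mathbb R^p\times\mathbb R .$$

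One of the two resulting antipodal points has $t\ge0$, and at this point

$$g\big((1-t)v\big)+tz=g(-v).$$

If $t<1$, then $\|v\|=1$ and $\delta\le t\|z\|<\delta$, which is impossible. Hence $t=1$ and $z=g(-v)$. $\square$

### B. The admissibility theorem

**Theorem 1** ([1, Theorem 1])**.** *Let $\mathcal I$ be an information structure, let $\hat\Xi\subseteq\mathbb R^n$, and let $\nu:\mathbb R^n\to\mathbb R^n$ be a continuous bijection. If*

$$\mathcal F(\mathcal I)\cap\Delta_\nu(\hat\Xi)\ne\emptyset\qquad\text{and}\qquad\nu\in\mathcal F(\hat{\mathcal I}),$$

*then $\nu(\hat\Xi)$ is causally admissible with respect to $\mathcal I$.*

*Proof.* Take $\hat\pi\in\mathcal F(\mathcal I)\cap\Delta_\nu(\hat\Xi)$ and set $\pi:=\hat\pi\circ\nu^{-1}$. If $\xi=\nu(\hat\xi)$ with $\hat\xi\in\hat\Xi$, then $(\pi(\xi),\xi)=(\hat\pi(\hat\xi),\nu(\hat\xi))\in\mathcal Q$. It remains to verify (2) for $\pi$.

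Fix $k$ and let $V:=V_{\mathcal I_k}$, which we may assume to be nonzero. Given any $\xi\in\mathbb R^n$, put $\hat\xi:=\nu^{-1}(\xi)$ and

$$g(v):=\nu(\hat\xi+v)-\nu(\hat\xi),\qquad v\in V .$$

For $j\in\mathcal I_k$ we have $\hat{\mathcal I}_j\subseteq\mathcal I_k$ by (3), so $g_j(v)=0$. Thus $g$ is a continuous injection of $V$ into itself, with $g(0)=0$. By Lemma 1, every sufficiently small $z\in V$ equals $g(v)$ for some $v\in V$, and then

$$\pi_k(\xi+z)=\pi_k\big(\nu(\hat\xi+v)\big)=\hat\pi_k(\hat\xi+v)=\hat\pi_k(\hat\xi)=\pi_k(\xi).$$

Since $\xi$ was arbitrary, $\pi_k$ is locally constant on every line with direction in $V$. A locally constant function on a line is constant, which gives (2). $\square$

**Remark 1.** *The information structure of $\nu^{-1}$, from which [1] deduces the theorem, now follows as a by-product. For $j\in\mathcal I_k$, repeat the argument with the $j$th coordinate function in place of $\hat\pi_k$. It shows that $(\nu^{-1})_j$ is invariant under translations in $V_{\mathcal I_k}$. The sum of these subspaces, over all $k$ with $j\in\mathcal I_k$, is $V_{\hat{\mathcal I}_j}$. Hence $\nu^{-1}\in\mathcal F(\hat{\mathcal I})$, which is [1, Corollary 1].*

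## IV. Topological Content of the Theorem

One may ask whether the linear dynamics and polytopic constraints of [1] allow a proof that avoids the topology of Euclidean space. We show that the statement of Theorem 1 already yields Brouwer's invariance of dimension [9], even when it is restricted to one-step systems with box constraints. Any proof of the theorem therefore proves Brouwer's result as well. This section is not used in Section III.

**Corollary 1.** *If $1\le p<q$, then $\mathbb R^p$ and $\mathbb R^q$ are not homeomorphic.*

*Proof.* Suppose that $h:\mathbb R^p\to\mathbb R^q$ is a homeomorphism, translated so that $h(0)=0$. For $r=(a,b,c)\in\mathbb R^p\times\mathbb R^{q-p}\times\mathbb R^p$ and $w\in\mathbb R$, define

$$\mu(r):=\big(h(a),\,h^{-1}(b,c)\big),\qquad \nu(r,w):=(\mu(r),w).$$

Let every $\mathcal I_k$ equal $\mathcal J:=\mathbb Z_{[1,q]}$. Then $\nu$ is a continuous bijection, and it lies in $\mathcal F(\hat{\mathcal I})$ because its first $q$ components depend only on $a$. Fix $r^*=(0,b^*,0)$ with $\|b^*\|=1$ and put $\rho:=\mu(r^*)$. We have $\rho\ne0$ and $\rho_{\mathcal J}=0$.

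In (1), take $N=1$, a scalar state, zero matrices $A,B,C$, and the identity matrix $D$ of size $p+q$. Choose the boxes $X$, $U$ and $\mathcal E$ so that

$$\mathcal Q=\{(u,r,w)\mid |w|\le1,\ \ \|u\|\le\|\rho\|,\ \ \|r-u\|\le\|\rho\|/3\}.$$

Let $\hat{\mathcal R}$ be the union of the closed cubes of radius $\eta\in(0,1/2)$ centered at $0$ and $r^*$. Take $\eta$ so small that, on each cube, $\mu$ stays within $\|\rho\|/3$ of its value at the center. Put $\hat\Xi:=\hat{\mathcal R}\times[-1,1]$. The policy that equals $0$ when $\|r_{\mathcal J}\|\le\eta$, and $\rho$ otherwise, belongs to $\mathcal F(\mathcal I)\cap\Delta_\nu(\hat\Xi)$.

Theorem 1 gives a causal feasible policy on $\nu(\hat\Xi)$, a set that contains $(0,0)$ and $(\rho,0)$. Since $\rho_{\mathcal J}=0$, this policy applies the same input $u$ at both points. Feasibility gives $\|u\|\le\|\rho\|/3$ and $\|\rho-u\|\le\|\rho\|/3$, which contradicts $\rho\ne0$. $\square$

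## V. Conclusion

We have proved the causal admissibility theorem of [1] for all information structures and all compatible continuous bijective modifiers. A small unobserved change of the modified signal always comes from an unobserved change of the original signal, so the policy cannot react to it. Because causality can be checked locally, this observation replaces the chain of auxiliary results in the original proof.

## Appendix: Proof of the Borsuk–Ulam Theorem

The argument below is Fan's parity proof [10] of Tucker's lemma [11]. See also [12], whose terminology we follow. We include it so that the proof of Theorem 1 rests on no unproved topological theorem.

Suppose that the odd map $\psi(s):=\varphi(s)-\varphi(-s)$ has no zero on $S$, and let $\varepsilon:=\min_S\|\psi\|>0$. For $0\le k\le p$, put

$$S_k:=\{s\in S\mid s_i=0\ \ \forall i>k+1\},\qquad H_k:=\{s\in S_k\mid s_{k+1}\ge0\}.$$

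Thus $S_0$ is a pair of antipodal points and $S_p=S$. For $k\ge1$, the halves $H_k$ and $-H_k$ of $S_k$ meet in $S_{k-1}$.

**Triangulation:** Cut $S$ along the coordinate grid of mesh $1/M$ and subdivide barycentrically. Choose the integer $M$ so large that $\psi$ varies by less than $2\varepsilon$ on each simplex. This triangulation is invariant under sign changes of the coordinates, and it restricts to every $S_k$ and $H_k$. For $k\ge 1$, the set $S_k$ is the surface of a cube, so each of its $(k-1)$-simplices is a facet of exactly two of its $k$-simplices. Consequently, a $(k-1)$-simplex of $H_k$ is a facet of one $k$-simplex of $H_k$ if it lies in $S_{k-1}$, and of two otherwise.

**Labels:** The *index* of a vertex $s$ is the least $i\in\mathbb Z_{[1,p]}$ with $|\psi_i(s)|=\|\psi(s)\|$, and its *sign* is the sign of this $\psi_i(s)$. Antipodal vertices have equal indices and opposite signs. Within a simplex, vertices of equal index have equal signs, by the choice of $M$. Listing the vertices of a simplex by nondecreasing index therefore gives a well-defined word of signs. Call the simplex *alternating* if consecutive signs always differ, and *positive* if in addition the first sign is $+$.

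**Facets:** The word of a facet is obtained by deleting one letter. An alternating simplex of dimension $k\ge1$ has exactly one positive facet. Indeed, only the deletion of the first or the last letter leaves an alternating word, and these two words begin with opposite signs. Any other $k$-simplex has zero or two positive facets. Indeed, its word contains two equal adjacent letters, one of which must be deleted, and both choices give the same word.

**Counting:** Let $a_k$ be the number of positive $k$-simplices in $S_k$. The antipodal map reverses all signs, so $a_0=1$, and $a_k$ is also the number of alternating $k$-simplices in $H_k$. For $k\ge1$, count modulo 2 the pairs formed by a $k$-simplex of $H_k$ and one of its positive facets. Counting by simplices gives $a_k$, and counting by facets gives $a_{k-1}$. Hence every $a_k$ is odd.

**Contradiction:** In particular, there is an alternating $p$-simplex. Its consecutive vertices have different signs, so its $p+1$ indices are strictly increasing. This is impossible in $\mathbb Z_{[1,p]}$. $\square$
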